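# A Hybrid Generalized Proximal Point Algorithm on Non-obtuse Sets: Convergence without Paramonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han's hybrid algorithm (J. Global Optim. 26 (2003) 125) follows an inexact Bregman proximal step by a Euclidean projection. Its convergence theorem was stated for paramonotone operators and Bregman functions. We prove that the unchanged algorithm converges for every solvable variational inequality whose operator is continuous and either monotone, or pseudomonotone with at most quadratic growth. We require that the feasible set have no obtuse corners and that the kernel satisfy a flatness condition along the boundary. These requirements hold for the entropy on orthants, boxes and standard simplices, and also on second-order cones, semidefinite cones and sets of density matrices. Some restriction is unavoidable, because the original theorem is false as stated. With the entropy on a polyhedron, the algorithm solves all solvable continuous paramonotone problems if and only if no dihedral angle is obtuse. On a ball of dimension at least two, with a power kernel whose gradient grows like $\operatorname{dist}(x,\partial\Omega)^{-\gamma}$, it does so if and only if $\gamma<1/2$.

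**AMS subject classifications:** 90C33, 90C22, 65K15

**Key words:** Bregman distances; Inexact methods; Proximal point algorithms; Pseudomonotone operators; Symmetric cones; Variational inequalities

## 1. Introduction

Let $\Omega\subset R^n$ be closed and convex with nonempty interior, and let $F:\Omega\to R^n$ be continuous. The variational inequality problem VIP$(F,\Omega)$ asks for $x^*\in\Omega$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in\Omega. \tag{1}$$

The proximal point algorithm [18] reduces (1) to a sequence of regularized variational inequalities. Its Bregman variants regularize with $\nabla h(\cdot)-\nabla h(x^k)$, where $\nabla h$ blows up at the boundary of $\Omega$, so that the subproblems become equations. Their classical theory [5, 20] assumes that the operator is paramonotone and that the Bregman distance $D_h$ satisfies

$$x^k\in\operatorname{int}\Omega,\quad x^k\to z\quad\Longrightarrow\quad D_h(z,x^k)\to0. \tag{2}$$

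Both assumptions are restrictive. Paramonotonicity excludes the primal-dual operators of constrained problems. For a continuous Legendre function on a compact set, (2) holds only if the set is a polytope, as Pauwels [16] proved.

On polyhedral sets, paramonotonicity is avoided by the logarithmic-quadratic method [2] and by the methods of Burachik and Dutta [4], whose analysis includes the entropy. Pseudomonotone operators are treated in [13, 15] under further conditions on the operator or the distance. Recently, Orabona [14] proved convergence of the optimistic entropic method for smooth convex-concave problems on a product of two simplices. For conic constraints, interior projection-like methods were studied in [1]. For convex minimization over symmetric cones, Chen and Pan [9] showed that the entropic proximal sequence is bounded and has optimal cluster points.

Han [12] proposed to solve a Bregman subproblem up to a fixed relative error and then take a damped Euclidean projection step. His Theorem 3.6 asserts convergence for every solvable problem with continuous paramonotone $F$, and every boundary coercive Bregman function for which the subproblems are solvable.

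In this paper we prove the following results about that algorithm.

1. Suppose that $\Omega$ is *non-obtuse* and $h$ is *tangentially flat* (Definitions 2.1 and 2.2). Then neither paramonotonicity nor (2) is needed. For solvable problems, the whole sequence converges to a solution if $F$ is monotone, or pseudomonotone with at most quadratic growth. Under that growth condition, the existence of a Minty solution already makes every cluster point a solution (Theorem 3.6).

2. These conditions hold on non-obtuse polyhedra for kernels separable in the slacks. They also hold on every symmetric cone and its trace-one base for $h=\operatorname{tr}\varphi$ with $\sqrt s\,\varphi'(s)\to0$ as $s\downarrow0$. This includes the von Neumann entropy (Section 4).

3. On every polyhedron with an obtuse dihedral angle, the algorithm with the entropy can converge to a non-solution under all the hypotheses of [12, Theorem 3.6]. That theorem is therefore false as stated. On balls, the exponent $1/2$ in item 2 cannot be increased (Section 5).

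Solutions may lie on the boundary, and they need not be unique or strictly complementary. We know of no earlier theorem giving convergence of the whole sequence, for all solvable continuous monotone problems on the semidefinite cone, for a scheme whose subproblems carry the von Neumann entropy with a fixed weight. Purely Euclidean methods such as [19] already solve these problems. The difficulty here is that an interior Bregman step can vanish at boundary points that are not solutions, the phenomenon called spurious stationarity in [8].

Section 2 introduces the two conditions, and Section 3 proves convergence. Section 4 treats the subproblem and the admissible kernels. Section 5 gives the counterexamples, and Section 6 concludes.

When $\Omega$ lies in a proper affine subspace, as a simplex does, we work in its affine hull and replace $F$ and $\nabla h$ by their components parallel to it. This does not change (1).

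## 2. Preliminaries

The mapping $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ on $\Omega$. It is *paramonotone* if, in addition, equality implies $F(x)=F(y)$. It is *pseudomonotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$.

A point $x^*\in\Omega$ is a *Minty solution* if $\langle F(x),x-x^*\rangle\ge0$ for all $x\in\Omega$. For pseudomonotone $F$, every solution of (1) is a Minty solution. We use the following assumption.

**(F)** $F$ is continuous and has a Minty solution. Moreover, either $F$ is monotone, or $\|F(x)\|\le C(1+\|x\|^2)$ on $\Omega$ for some $C$.

The growth bound is automatic if $\Omega$ is bounded. It can always be enforced by passing to $F/(1+\|F\|)$, which preserves solutions, Minty solutions and pseudomonotonicity.

A *kernel* is a convex differentiable function $h$ on $\operatorname{int}\Omega$. We put

$$D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle\ge0.$$

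The three-point identity [7] reads

$$\langle\nabla h(x)-\nabla h(y),y-u\rangle=D_h(u,x)-D_h(u,y)-D_h(y,x). \tag{3}$$

We write $P_\Omega$ for the Euclidean projection, and $T(z)$ and $N(z)$ for the tangent and outward normal cones at $z\in\Omega$. Let

$$L(z)=T(z)\cap(-T(z))=N(z)^\perp,$$

and let $\pi_z$ be the orthogonal projection onto this subspace.

DEFINITION 2.1. The set $\Omega$ is *non-obtuse* if $T(z)\cap L(z)^\perp\subset-N(z)$ for all $z\in\Omega$.

For a polygon, this says that no interior angle exceeds $\pi/2$. At interior points and smooth boundary points, the inclusion always holds.

DEFINITION 2.2. A kernel $h$ is *tangentially flat* if it has the following property. Suppose that $w^j\in\operatorname{int}\Omega$, $\ell_j>0$ and $g^j\in R^n$ satisfy

$$w^j\to z,\qquad \ell_j\to0,\qquad g^j\to g,\qquad w^j\pm\ell_jg^j\in\Omega,\qquad\pi_zg\ne0. \tag{4}$$

Then for every $M>0$ there are $e\in L(z)$ and, along a subsequence, points $u^j\in\operatorname{int}\Omega$ with

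$$\frac{u^j-w^j}{\ell_j}\to e,\qquad\langle e,g\rangle\ge M,\qquad\frac{D_h(u^j,w^j)}{\ell_j}\to0. \tag{5}$$

Thus, from the midpoint of a short chord with a tangential component, one can travel many chord lengths tangentially at negligible Bregman cost. The condition involves only $\Omega$ and $h$.

LEMMA 2.3. *Adding a differentiable convex function on $R^n$ preserves tangential flatness. An orthogonal product of non-obtuse sets is non-obtuse. The sum of tangentially flat kernels on the factors is tangentially flat on the product.*

*Proof.* A differentiable convex function on $R^n$ is $C^1$, so it contributes $o(\|u^j-w^j\|)$ to the distance in (5). On a product, $T$, $N$ and $L$ are the products of the corresponding sets for the factors, which gives the second statement. For the third, apply Definition 2.2 in a factor where $\pi_zg$ has a nonzero component, and leave the other components of $w^j$ unchanged. □

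## 3. The algorithm and its convergence

We recall the algorithm of [12], writing $\beta_k$ for the product $c_k\alpha_k$ used there.

**Algorithm.**

**S0.** Fix a kernel $h$, numbers $0<\underline c<\bar c$ and $t,\sigma\in(0,1)$, and $x^0\in\operatorname{int}\Omega$.

**S1.** Choose $c_k\in[\underline c,\bar c]$ and find $y^k\in\operatorname{int}\Omega$ with

$$c_k\big(F(y^k)+\nabla h(y^k)-\nabla h(x^k)\big)+y^k-x^k=r^k,\qquad\|r^k\|\le\sigma\|x^k-y^k\|. \tag{6}$$

**S2.** If $F(y^k)=0$, stop. Otherwise put

$$\Delta_k=\langle F(y^k),x^k-y^k\rangle,\qquad\beta_k=\frac{\Delta_k}{\|F(y^k)\|^2},$$

$$p^k=P_\Omega[x^k-\beta_kF(y^k)],\qquad x^{k+1}=tx^k+(1-t)p^k, \tag{7}$$

and return to S1 with $k+1$.

All $x^k$ lie in $\operatorname{int}\Omega$. Solvability of (6) is treated in Lemma 4.1. We call a run *exact* if $r^k=0$ for all $k$.

With $q^k=(x^k-y^k+r^k)/c_k$, (6) gives

$$F(y^k)=\nabla h(x^k)-\nabla h(y^k)+q^k,\qquad\|q^k\|\le2\|x^k-y^k\|/\underline c. \tag{8}$$

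Since $\nabla h$ is monotone,

$$\Delta_k\ge\langle q^k,x^k-y^k\rangle\ge\frac{1-\sigma}{\bar c}\|x^k-y^k\|^2. \tag{9}$$

By (8) and (9), $F(y^k)=0$ if and only if $y^k=x^k$. A run that stops therefore ends at a solution. We consider infinite runs from now on, so $\beta_k>0$ for all $k$. Assumption (F) is in force throughout this section.

The first lemma adapts [12, Lemma 3.1].

LEMMA 3.1. *Let $\delta_k=\beta_k\|F(y^k)\|$. Every Minty solution $x^*$ satisfies*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-(1-t)\delta_k^2. \tag{10}$$

*The sequences $\{x^k\}$ and $\{y^k\}$ are bounded. Moreover, $\delta_k$, $\Delta_k$, $q^k$, $x^k-y^k$, $p^k-x^k$ and $x^{k+1}-x^k$ all tend to zero.*

*Proof.* The Minty inequality gives $\langle F(y^k),x^k-x^*\rangle\ge\Delta_k$, and $\beta_k\Delta_k=\delta_k^2$. As $P_\Omega$ is nonexpansive,

$$\|p^k-x^*\|^2\le\|x^k-x^*\|^2-2\beta_k\Delta_k+\delta_k^2=\|x^k-x^*\|^2-\delta_k^2.$$

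Convexity of the squared norm gives (10). Hence $\{x^k\}$ is bounded and

$$\|x^{k+1}-x^k\|\le\|p^k-x^k\|\le\delta_k\to0.$$

If $F$ is monotone, then $\Delta_k\le\|F(x^k)\|\,\|x^k-y^k\|$. Under the growth bound, $\Delta_k=\delta_k\|F(y^k)\|\le C\delta_k(1+\|y^k\|^2)$ with $\delta_k\to0$. In either case, (9) shows that $\{y^k\}$ is bounded. Therefore $\Delta_k=\delta_k\|F(y^k)\|\to0$, and (8) and (9) give the remaining assertions. □

LEMMA 3.2. *For every $u\in\operatorname{int}\Omega$,*

$$\Delta_k\ge\langle F(y^k),x^k-u\rangle-D_h(u,x^k)-\|q^k\|\,\|x^k-u\|. \tag{11}$$

*Proof.* By (3), (8) and (9),

$$\langle F(y^k),y^k-u\rangle\le D_h(u,x^k)+\langle q^k,y^k-u\rangle\le D_h(u,x^k)+\langle q^k,x^k-u\rangle.$$

Add $\Delta_k$ to both sides. □

Put $G^k=(p^k-x^k)/\beta_k$, so that $x^{k+1}-x^k=(1-t)\beta_kG^k$.

LEMMA 3.3. *Let $z$ be a cluster point of $\{x^k\}$ with $f:=F(z)\ne0$.*

1. *If $k_j\to\infty$ and $x^{k_j}\to z$, then $\beta_{k_j}\to0$. Along a subsequence, $G^{k_j}\to-f-\nu$ for some $\nu\in N(z)$.*
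2. *For every $\varepsilon>0$ and $k_0$, there are $\eta>0$ and indices $k_0\le m_j<k_j$ $(j\ge1)$ such that $k_j\to\infty$, $x^{k_j}\to z$ and*

$$\|x^i-z\|\le\varepsilon\quad(m_j\le i\le k_j),\qquad\sum_{i=m_j}^{k_j-1}\beta_i\ge\eta. \tag{12}$$

*Proof.* Lemma 3.1 gives $p^{k_j}\to z$, $F(y^{k_j})\to f\neq0$ and $\delta_{k_j}\to0$. Hence $\beta_{k_j}\to0$. We have $\|G^k\|\le\|F(y^k)\|$, and the definition of $p^k$ gives $-F(y^k)-G^k\in N(p^k)$. Since $N$ has closed graph, the first assertion follows.

For the second, choose $k_j\to\infty$ with $x^{k_j}\to z$. If for some $m\ge k_0$ we have $\|x^i-z\|\le\varepsilon$ for all $i\ge m$, take $m_j=m$ and $\eta=\beta_m$.

Otherwise, let $m_j-1$ be the last index $i<k_j$ with $\|x^i-z\|>\varepsilon$. Then $m_j\to\infty$. Since the steps tend to zero, $\|x^{k_j}-x^{m_j}\|\ge\varepsilon/2$ for large $j$. As $\|x^{i+1}-x^i\|\le\beta_i\|F(y^i)\|$, we may take $\eta=\varepsilon/(2\sup_i\|F(y^i)\|)$. In both cases we discard finitely many $j$. □

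The next lemma is the main step. The damping in (7) places $x^{k+1}$ inside a chord of length comparable to $\beta_k$. If $F$ has a tangential component, flatness then forces the next stepsize to be much larger.

LEMMA 3.4. *If $h$ is tangentially flat, then $\pi_zF(z)=0$ at every cluster point $z$.*

*Proof.* Let $f=F(z)$ and suppose that $\pi_zf\ne0$. We claim that there are $\varepsilon>0$ and $k_0$ such that

$$\beta_{k+1}\ge2\beta_k\qquad\text{whenever }k\ge k_0\text{ and }\|x^k-z\|\le\varepsilon. \tag{13}$$

If not, there are $k_j\to\infty$ with $x^{k_j}\to z$ and $\beta_{k_j+1}<2\beta_{k_j}$. By Lemma 3.3 we may assume that $G^{k_j}\to g=-f-\nu$ with $\nu\in N(z)$. Then $\pi_zg=-\pi_zf\ne0$. Put

$$\tau=\min\{t,1-t\},\qquad w^j=x^{k_j+1},\qquad\ell_j=\tau\beta_{k_j},\qquad g^j=G^{k_j}.$$

The points $w^j\pm\ell_jg^j$ lie on the segment $[x^{k_j},p^{k_j}]$, so (4) holds.

Take $M>2\|f\|^2/\tau$, and let $u^j$ and $e$ be as in (5). Apply (11) with $k=k_j+1$ and $u=u^j$, and divide by $\ell_j$. Since $F(y^{k_j+1})\to f$, $q^k\to0$ and $\langle\nu,e\rangle=0$, along the subsequence we get

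$$\liminf_j\frac{\Delta_{k_j+1}}{\ell_j}\ge-\langle f,e\rangle=\langle g,e\rangle\ge M.$$

On the other hand,

$$\frac{\Delta_{k_j+1}}{\ell_j}=\frac{\beta_{k_j+1}\|F(y^{k_j+1})\|^2}{\tau\beta_{k_j}}\le\frac{2\|f\|^2}{\tau}+o(1).$$

This contradiction proves (13).

Now take the indices in (12). By (13),

$$0<\eta\le\sum_{i=m_j}^{k_j-1}\beta_i\le\beta_{k_j}\sum_{i\ge1}2^{-i}=\beta_{k_j}\to0,$$

which is impossible. □

The normal component of $F$ is controlled without any condition on the kernel. The underlying idea, that a constraint whose multiplier has the wrong sign becomes slack, is familiar from multiplicative methods; see, for example, [14].

LEMMA 3.5. *At every cluster point $z$, we have $\langle F(z),d\rangle\ge0$ for all $d\in T(z)\cap(-N(z))$.*

*Proof.* Suppose that $\langle F(z),d\rangle=-2a<0$. For every $\nu\in N(z)$ we have $\langle d,-F(z)-\nu\rangle\ge2a$, because $d\in T(z)$. The first part of Lemma 3.3 therefore yields $\varepsilon>0$ and $k_0$ such that

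$$\langle d,G^k\rangle\ge a\qquad\text{whenever }k\ge k_0\text{ and }\|x^k-z\|\le\varepsilon.$$

Since $d\in-N(z)$, the function $\langle d,\cdot-z\rangle$ is nonnegative on $\Omega$. With the indices in (12), we obtain

$$\langle d,x^{k_j}-z\rangle=\langle d,x^{m_j}-z\rangle+(1-t)\sum_{i=m_j}^{k_j-1}\beta_i\langle d,G^i\rangle\ge(1-t)a\eta.$$

This contradicts $x^{k_j}\to z$. □

These lemmas give the main result.

THEOREM 3.6. *Let $\Omega$ be non-obtuse, let $h$ be tangentially flat, and let $F$ satisfy (F). Then every infinite run of the algorithm is bounded, and all its cluster points solve VIP$(F,\Omega)$. If $F$ is also pseudomonotone, then $\{x^k\}$ and $\{y^k\}$ converge to the same solution.*

*In particular, for such $\Omega$ and $h$, the algorithm converges for every continuous monotone $F$ for which VIP$(F,\Omega)$ has a solution.*

*Proof.* Boundedness is in Lemma 3.1. Let $z$ be a cluster point and $u\in\Omega$. The vector $d=(u-z)-\pi_z(u-z)$ lies in $T(z)\cap L(z)^\perp$, and hence in $-N(z)$. Lemmas 3.4 and 3.5 give

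$$\langle F(z),u-z\rangle=\langle F(z),d\rangle\ge0.$$

So $z$ solves (1). If $F$ is pseudomonotone, then $z$ is a Minty solution, and $\|x^k-z\|$ is nonincreasing by (10). A subsequence tends to zero, so $x^k\to z$. Finally, $y^k\to z$ by Lemma 3.1. □

Section 5 shows that neither the condition on $\Omega$ nor the condition on $h$ can be deleted. Arbitrary pairs $(\Omega,h)$ can still be handled if the algorithm is changed so that the weight of the kernel vanishes, as in a barrier method.

PROPOSITION 3.7. *Let $h$ be any kernel on any $\Omega$, and let $F$ satisfy (F). Replace $h$ at step $k$ by $\mu_kh$, where $\mu_k>0$ and $\mu_k(1+\|\nabla h(x^k)\|)\to0$. Then the conclusions of Theorem 3.6 hold.*

*Proof.* Lemmas 3.1 and 3.2 remain valid, with $\mu_kD_h$ in (11). For $u\in\operatorname{int}\Omega$,

$$\mu_kD_h(u,x^k)\le\mu_k\langle\nabla h(u)-\nabla h(x^k),u-x^k\rangle\to0.$$

Hence (11) gives $\langle F(z),z-u\rangle\le0$ at every cluster point $z$. This extends to all $u\in\Omega$ by density. Convergence follows from (10) as before. □

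## 4. Solving the proximal subproblem and choosing the kernel

Call $h$ *steep* if $\|\nabla h(x)\|\to\infty$ whenever $x$ tends to a boundary point. Extend $h$ to a closed convex function on $R^n$, equal to $+\infty$ outside $\Omega$. If $h$ is steep, this extension has subgradients only in $\operatorname{int}\Omega$ [17, Theorem 26.1].

LEMMA 4.1. *Let $h$ be steep and $F$ continuous. Suppose that $\Omega$ is bounded, or $F$ is monotone, or $h$ is finite at a Minty solution. Then (6) always has a solution with $r^k=0$.*

*Proof.* Write $x=x^k$ and $c=c_k$, and let $\Omega_R=\{u\in\Omega:\|u-x\|\le R\}$. For $y\in\Omega_R$, the strongly convex function

$$u\mapsto\langle F(y),u\rangle+D_h(u,x)+\frac1{2c}\|u-x\|^2$$

has a unique minimizer on $\Omega_R$, which depends continuously on $y$. Brouwer's theorem gives a fixed point $y$. By the subdifferential sum rule, $h$ has a subgradient at $y$, so $y\in\operatorname{int}\Omega$. If $\|y-x\|<R$, the optimality condition is (6) with $r^k=0$.

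It remains to bound $\|y-x\|$ independently of large $R$. This is clear for bounded $\Omega$. For monotone $F$, comparison with $u=x$ gives $\|y-x\|\le2c\|F(x)\|$. In the last case, comparison with the Minty solution $x^*$ gives $\|y-x\|^2\le2cD_h(x^*,x)+\|x^*-x\|^2$. □

We now verify the hypotheses of Theorem 3.6 for two families. Wherever the boundary is curved, we use the growth condition

$$\lim_{s\downarrow0}\sqrt s\,\varphi'(s)=0. \tag{14}$$

It holds for $\varphi(s)=s\log s-s$, and for $\varphi'(s)=-s^{-\gamma}$ with $0<\gamma<1/2$.

PROPOSITION 4.2. *Let $\Omega=\{x:s_i(x)\ge0,\ i=1,\dots,m\}$, where each $s_i:R^n\to R$ is either affine, or $C^2$ and strongly concave. Suppose that all $s_i$ are positive at some point $x^\circ$, and that*

$$\langle\nabla s_i(z),\nabla s_{i'}(z)\rangle\le0\qquad\text{if }z\in\Omega,\ i\ne i',\ s_i(z)=s_{i'}(z)=0. \tag{15}$$

*Then $\Omega$ is non-obtuse. A kernel $h=\sum_i\varphi_i\circ s_i$ with $\varphi_i\in C^1(0,\infty)$ is tangentially flat, provided that $\varphi_i$ satisfies (14) whenever $s_i$ is not affine.*

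*Proof.* Fix $z\in\Omega$, let $I$ be its set of active indices, and put $a_i=\nabla s_i(z)$. Concavity gives $\langle a_i,x^\circ-z\rangle>0$ for $i\in I$. By Slater's condition, $-N(z)$ is the cone generated by these $a_i$, and so $L(z)^\perp$ is their span.

Given $d=\sum_{i\in I}\lambda_ia_i$, write $d=d_+-d_-$ with $d_\pm=\sum_i\max\{\pm\lambda_i,0\}a_i$. If $d\in T(z)$, then (15) gives

$$0\le\langle d,d_-\rangle\le-\|d_-\|^2.$$

Thus $d=d_+\in-N(z)$, and $\Omega$ is non-obtuse. For $d=0$ we get $d_+=d_-=0$, and pairing with $x^\circ-z$ shows that all $\lambda_i$ vanish. The active gradients are therefore linearly independent.

Now assume (4), and choose $e\in L(z)$ with $\langle e,g\rangle\ge M$. The map

$$\Psi(x)=\big((s_i(x))_{i\in I},\ \pi_z(x-z)\big)\in R^I\times L(z)$$

is a $C^1$ diffeomorphism near $z$, and $\Psi'(z)e=(0,e)$. For large $j$ put

$$u^j=\Psi^{-1}\big(\Psi(w^j)+(0,\ell_je)\big).$$

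Then $(u^j-w^j)/\ell_j\to e$ and $s_i(u^j)=s_i(w^j)>0$ for $i\in I$. In particular, $u^j\in\operatorname{int}\Omega$.

The terms of $h$ with $i\notin I$ are $C^1$ near $z$, so they contribute $o(\ell_j)$ to $D_h(u^j,w^j)$. A term with $i\in I$ contributes

$$-\varphi_i'(s_i(w^j))\,\langle\nabla s_i(w^j),u^j-w^j\rangle.$$

This vanishes if $s_i$ is affine. Otherwise it is $O(\ell_j^2|\varphi_i'(s_i(w^j))|)$, by Taylor's formula and $s_i(u^j)=s_i(w^j)$. In that case, strong concavity, $s_i(w^j\pm\ell_jg^j)\ge0$ and $g\ne0$ give $\ell_j^2=O(s_i(w^j))$. Since $s_i(w^j)\to0$, (14) shows that the contribution is $o(\ell_j)$. □

For the second family, let $V$ be a Euclidean Jordan algebra of rank $\rho$, with unit $\mathbf 1$ and inner product $\operatorname{tr}(x\circ y)$. Let $K$ be its cone of squares. The main example is the space of symmetric matrices with the semidefinite cone. We use the following facts from [11, Chapters III and IV].

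- The cone $K$ is self-dual, and orthogonal elements of $K$ have Jordan product zero.
- Every $x$ has a spectral decomposition $x=\sum_a\lambda_aE_a$ in a Jordan frame. The frames form a compact set.
- A frame gives the orthogonal Peirce decomposition of $V$ into the lines $RE_a$ and the off-diagonal spaces $V_{ab}$. The projections depend continuously on the frame.
- If $v\in V_{ab}$ and $\|v\|^2=2$, then $v^2=E_a+E_b$. The span of $E_a,E_b,v$ is then a subalgebra isometrically isomorphic to the symmetric $2\times2$ matrices, with $v$ corresponding to $\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

For convex $\varphi\in C^1(0,\infty)$, the function $\operatorname{tr}\varphi(x)=\sum_a\varphi(\lambda_a)$ is convex on $\operatorname{int}K$, with gradient $\varphi'(x)=\sum_a\varphi'(\lambda_a)E_a$ [3].

PROPOSITION 4.3. *Let $\Omega=K$, or let $\Omega=\{x\in K:\operatorname{tr}x=1\}$ with $\rho\ge2$. Then $\Omega$ is non-obtuse. If $\varphi\in C^1(0,\infty)$ is convex and satisfies (14), then $h=\operatorname{tr}\varphi$ is tangentially flat.*

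*Proof.* Let $z=\sum_a\lambda_aE_a\in\Omega$. Write $V=V_1\oplus V_{1/2}\oplus V_0$. Here $V_1$ collects the Peirce spaces whose indices all have $\lambda_a>0$, $V_0$ those whose indices all have $\lambda_a=0$, and $V_{1/2}$ the mixed ones. Let $d_0$ denote the $V_0$-component of $d$.

For $\Omega=K$ we have $N(z)=-(K\cap V_0)$, and $K\cap V_0$ is self-dual in $V_0$. Hence

$$T(z)=\{d:d_0\in K\},\qquad L(z)=V_1\oplus V_{1/2},$$

and $T(z)\cap L(z)^\perp=-N(z)$.

For the base, $T(z)$ and $L(z)$ are obtained by adding the condition $\operatorname{tr}d=0$. A traceless vector orthogonal to $L(z)$ has the form $d=v-(\operatorname{tr}v/\rho)\mathbf 1$ with $v\in V_0$. Suppose that $d_0\in K$. Since $V_0$ has rank less than $\rho$, the inequality $\operatorname{tr}d_0\ge0$ gives $\operatorname{tr}v\ge0$, and then $v\in K$. Thus $\langle d,x-z\rangle=\langle v,x\rangle\ge0$ for all $x\in\Omega$. So the base is non-obtuse as well.

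Now assume (4). Write $w^j=\sum_a\lambda_a^jE_a^j$, and pass to a subsequence along which eigenvalues and frames converge to a decomposition $z=\sum_a\lambda_aE_a$. Define $V_1^j$ and $V_0^j$ from the frame of $w^j$, with the same index sets as $V_1$ and $V_0$. For both choices of $\Omega$, we have $L(z)=(L(z)\cap V_1)\oplus V_{1/2}$. Since $\pi_zg\neq0$, one of the following cases occurs.

*Case 1: $g$ is not orthogonal to $L(z)\cap V_1$.* Choose $e$ in this subspace with $\langle e,g\rangle\ge M$. Choose $e^j\in V_1^j$ with $e^j\to e$ and $\operatorname{tr}e^j=\operatorname{tr}e$, and put $u^j=w^j+\ell_je^j$.

Both $u^j$ and $w^j$ lie in the direct sum of algebras $V_1^j\oplus V_0^j$, and their $V_0^j$-components agree. The eigenvalues of their $V_1^j$-components tend to the positive eigenvalues of $z$. Hence $u^j\in\operatorname{int}\Omega$ for large $j$.

Let $\psi$ be a continuous function on $R$ that equals $\varphi'$ near those positive eigenvalues. The spectral map $x\mapsto\psi(x)$ is continuous, by polynomial approximation. Therefore

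$$\varphi'(u^j)-\varphi'(w^j)=\psi(u^j)-\psi(w^j)\to0,$$

and $D_h(u^j,w^j)\le\langle\varphi'(u^j)-\varphi'(w^j),u^j-w^j\rangle=o(\ell_j)$.

*Case 2: $g$ has a nonzero component in some $V_{ab}$ with $\lambda_a>0=\lambda_b$.* Let $v^j$ be the corresponding component of $g^j$ in the frame of $w^j$, scaled to have norm $\sqrt2$. Then $v^j\to v\in L(z)$ and

$$\xi_j:=\tfrac12\langle g^j,v^j\rangle\to\xi>0.$$

Identify the span of $E_a^j,E_b^j,v^j$ with the symmetric $2\times2$ matrices. By self-duality, the projections of $w^j\pm\ell_jg^j$ onto this span are positive semidefinite. Their off-diagonal entries are $\pm\ell_j\xi_j$. Their diagonal entries are at most $2\lambda_a^j$ and $2\lambda_b^j$, since the two matrices sum to $2\operatorname{diag}(\lambda_a^j,\lambda_b^j)$. Thus $\ell_j^2\xi_j^2\le4\lambda_a^j\lambda_b^j$, and

$$\ell_j=O\Big(\sqrt{\lambda_b^j}\Big). \tag{16}$$

Rotate this $2\times2$ block of $w^j$ through the angle $\theta_j=A\ell_j$, where $A=M/(2\lambda_a\xi)$. This gives

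$$u^j=w^j+(\lambda_a^j-\lambda_b^j)\big(\sin\theta_j\cos\theta_j\,v^j+\sin^2\theta_j\,(E_b^j-E_a^j)\big).$$

The eigenvalues are unchanged, so $u^j\in\operatorname{int}\Omega$ and $h(u^j)=h(w^j)$. Also $(u^j-w^j)/\ell_j\to e=A\lambda_av$, and $\langle e,g\rangle=M$. Finally,

$$D_h(u^j,w^j)=\sin^2\theta_j\,(\lambda_a^j-\lambda_b^j)\big(\varphi'(\lambda_a^j)-\varphi'(\lambda_b^j)\big),$$

which is $o(\ell_j)$ by (14) and (16). □

The kernels in both propositions are steep if the scalar functions have derivative tending to $-\infty$ at zero. Lemma 2.3 and Theorem 3.6 now give the following.

COROLLARY 4.4. *Let $\Omega$ be an orthogonal product of Euclidean spaces and sets from Propositions 4.2 and 4.3. Let $h$ be a sum of the tangentially flat kernels described there, plus any differentiable convex function on the whole space. Then the conclusions of Theorem 3.6 hold for every $F$ satisfying (F).*

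*In particular, take $h(X)=\operatorname{tr}(X\log X)$ on the semidefinite cone or on the density matrices. For every solvable problem with continuous monotone $F$, the algorithm is well defined and converges to a solution.*

The corollary also reaches other feasible sets through multipliers. Let $F$ be continuous and monotone on $R^n$. Suppose that the problem on $\{x:Ax+b\in K\}$ has a Karush–Kuhn–Tucker pair. These pairs are the solutions of the variational inequality on $R^n\times K$ with operator

$$(x,\lambda)\mapsto\big(F(x)-A^*\lambda,\ Ax+b\big).$$

This operator is monotone, and it is not paramonotone when $A\ne0$. With the entropy on $K$, the algorithm converges to such a pair, although the primal iterates need not be feasible. A reformulation of this kind is used in the last numerical experiment of [12].

## 5. Counterexamples

The parameters $t,\sigma,\underline c,\bar c$ are arbitrary and fixed in this section.

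First let $\Omega$ be a polyhedron with the irredundant description $s_i(x)=\langle a_i,x\rangle-b_i\ge0$, where $\|a_i\|=1$. Two facets are *adjacent* if they meet in a face of dimension $n-2$. Their dihedral angle is obtuse when their inward normals have positive inner product. Take

$$h(x)=\sum_is_i(x)\log s_i(x)+\frac\omega2\|x\|^2, \tag{17}$$

where $\omega>0$. If $\Omega$ is bounded, we also allow $\omega=0$. Then

$$D_h(u,x)=\sum_i\Big(s_i(u)\log\frac{s_i(u)}{s_i(x)}-s_i(u)+s_i(x)\Big)+\frac\omega2\|u-x\|^2.$$

The function $h$ is continuous and strictly convex on $\Omega$, the level sets of $D_h(u,\cdot)$ are bounded, and (2) holds. For interior $x$, we have $\langle\nabla h(y),y-x\rangle\to\infty$ as $y$ tends to a boundary point. By Lemma 4.1, the subproblems are solvable. Thus $h$ satisfies all the conditions B1–B4, A1 and A2 of [12].

THEOREM 5.1. *For the kernel (17), the following are equivalent.*

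(a) *No dihedral angle of $\Omega$ is obtuse.*

(b) *For every pseudomonotone $F$ satisfying (F), every infinite run converges to a solution.*

(c) *For every solvable problem with continuous paramonotone $F$, every infinite exact run converges to a solution.*

*If (a) fails, there are a solvable problem and a nonempty open set of starting points from which every exact run converges to a non-solution. Here $F$ is the gradient of a $C^1$ convex function, and it can be taken constant if $\Omega$ is bounded.*

*Proof.* Assume (a). Then $\langle a_i,a_j\rangle\le0$ for all $i\ne j$. This fact goes back to Coxeter [10], and we include a short proof. Within its hyperplane, facet $i$ is defined by the inequalities of the adjacent facets. By (a), the point $x-s_i(x)a_i$ satisfies these inequalities for every $x\in\Omega$, so it lies in $\Omega$. Choose $x$ in facet $j$ with $s_i(x)>0$. Then

$$0\le s_j(x-s_i(x)a_i)=-s_i(x)\langle a_i,a_j\rangle.$$

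So (15) holds, and Corollary 4.4 gives (b). Clearly (b) implies (c).

Now suppose that facets 1 and 2 are adjacent and $\kappa=\langle a_1,a_2\rangle\in(0,1)$. Let $z$ lie in the relative interior of their intersection, so that $s_i(z)>0$ for $i\ge3$. Put

$$f_0=a_2-\frac\kappa2a_1,\qquad f=\frac{f_0}{16},\qquad F(x)=f+x-P_B[x],$$

where $B$ is the closed unit ball centered at $z$. The mapping $F$ is the gradient of the coercive convex function $\langle f,x\rangle+\frac12\operatorname{dist}(x,B)^2$. It is therefore paramonotone, and (1) has a solution. We use only that $F$ is monotone and equals $f$ on $B$, so for bounded $\Omega$ we may take $F\equiv f$.

*The proximal step.* For $x\in\operatorname{int}\Omega$ and $c\in[\underline c,\bar c]$, let $y$ minimize

$$u\mapsto\langle f,u\rangle+D_h(u,x)+\frac1{2c}\|u-x\|^2.$$

We have $\langle f,x-y\rangle\le s_2(x)+s_1(y)$. The scalar inequality $s\log(s/a)-s+a\ge s-2a$ gives $D_h(y,x)\ge s_1(y)-2s_1(x)$. Comparison with $u=x$ therefore yields

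$$\|y-x\|^2\le2\bar c\,\big(2s_1(x)+s_2(x)\big).$$

Hence $y\to z$ as $x\to z$, uniformly in $c$. For $x$ near $z$ we have $F(y)=f$, so $y$ is the exact solution of (6), which is unique by monotonicity. It satisfies

$$f+\sum_i\log\frac{s_i(y)}{s_i(x)}\,a_i+\Big(\omega+\frac1c\Big)(y-x)=0.$$

The terms with $i\ge3$ and the last term tend to zero. As $a_1$ and $a_2$ are linearly independent,

$$\frac{s_1(y)}{s_1(x)}\to\exp(\kappa/32),\qquad\frac{s_2(y)}{s_2(x)}\to\exp(-1/16), \tag{18}$$

again uniformly in $c$.

*The projection step.* Write $s_i=s_i(x)$, and suppose that

$$\|x-z\|\le\varepsilon,\qquad 0<s_1<\kappa s_2/64. \tag{19}$$

Take $\varepsilon<1/2$ so small that the constraints $i\ge3$ are inactive within distance $2\varepsilon$ of $z$. By (18), we may also assume that (19) implies

$$\langle f_0,x-y\rangle=\big(s_2-s_2(y)\big)+\frac\kappa2\big(s_1(y)-s_1\big)\in\Big[\frac{s_2}{32},\frac{s_2}8\Big].$$

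Since $\|f_0\|^2=1-3\kappa^2/4\in[1/4,1]$, the point projected in (7) is $x-\theta f_0$, where

$$\theta=\frac{\langle f_0,x-y\rangle}{\|f_0\|^2}\in\Big[\frac{s_2}{32},\frac{s_2}2\Big].$$

Its first slack is $s_1-\theta\kappa/2<0$. Its projection onto the first half-space is

$$p=x-\theta f_0+(\theta\kappa/2-s_1)a_1.$$

We have $\|p-x\|\le\theta\le s_2/2$, and

$$s_1(p)=0,\qquad s_2(p)=s_2-\theta(1-\kappa^2)-\kappa s_1>0.$$

Thus $p\in\Omega$, and so $p=P_\Omega[x-\theta f_0]$. The next iterate $x^+$ satisfies

$$s_1(x^+)=ts_1,\qquad ts_2\le s_2(x^+)\le\Big(1-\frac{(1-t)(1-\kappa^2)}{32}\Big)s_2,\qquad\|x^+-x\|\le\frac{s_2}2.$$

*The limit.* While (19) holds, the ratio $s_1/s_2$ does not increase, $s_2$ decreases geometrically, and the total displacement is $O(s_2(x^0))$. If $x^0$ satisfies (19) and is close enough to $z$, induction shows that (19) holds for all $k$. Such starting points contain a nonempty open set.

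The sequence converges to a point $\bar x$ at which exactly constraints 1 and 2 are active. The vector $F(\bar x)=f$ has a negative coefficient on $a_1$, so it is not in the cone generated by $a_1$ and $a_2$. Hence $\bar x$ does not solve (1), and (c) fails. □

Thus [12, Theorem 3.6] already fails for a constant operator on an obtuse triangle. Its proof relies on Lemmas 3.4 and 3.5 of that paper. These are quoted from [6], where they concern a different iteration, and the run above contradicts the second of them.

The second counterexample shows that flatness cannot be omitted, even when the boundary is smooth.

THEOREM 5.2. *Let $\Omega$ be the unit ball of $R^n$, $n\ge2$, and put $s(x)=1-\|x\|^2$. Let $h$ be a radial kernel with*

$$\liminf_{\|x\|\to1}\sqrt{s(x)}\,\|\nabla h(x)\|>0.$$

*Then there are a constant $F$ and a nonempty open set of starting points from which every exact run converges to a non-solution.*

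*Proof.* Choose $\kappa>0$ and $\bar s\in(0,1/16]$ such that $\|\nabla h(x)\|\ge\kappa/\sqrt{s(x)}$ when $0<s(x)\le\bar s$. Fix a unit vector $x^*$ and let $F\equiv-\kappa x^*/8$. The only solution of (1) is $x^*$.

Consider an iterate $x$ with

$$s:=s(x)\le\bar s,\qquad\langle x,x^*\rangle\ge1/2. \tag{20}$$

Write $\hat u=u/\|u\|$. Since $h$ is radial and convex, $\nabla h(u)+u/c=A(\|u\|)\hat u$ with $A$ strictly increasing, and $A(\|x\|)\ge\kappa/\sqrt s$. The exact subproblem is

$$A(\|y\|)\hat y=A(\|x\|)\hat x+\kappa x^*/8.$$

The right side has norm greater than $A(\|x\|)$, so $\|x\|<\|y\|<1$. The inequality $\|\hat u-\hat v\|\le2\|u-v\|/\|v\|$ gives $\|\hat y-\hat x\|\le\sqrt s/4$. Thus the step length $\delta=\beta\|F\|$ satisfies

$$\delta\le\|y-x\|\le s+\sqrt s/4\le\sqrt s/2.$$

We have $p=P_\Omega[x+\delta x^*]$. By (20), $s(p)\le\max\{0,s-\delta\}$, and also $\|p-x\|\le\delta$. Therefore

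$$s(x^+)=ts+(1-t)s(p)+t(1-t)\|p-x\|^2\le s-(1-t)\big(\min\{s,\delta\}-\delta^2\big).$$

Since $\delta\le\sqrt s/2\le1/8$, we have $\delta^2\le\frac12\min\{s,\delta\}$ and $\min\{s,\delta\}\ge\delta\sqrt s$. Hence $s-s(x^+)\ge(1-t)\delta\sqrt s/2$, and

$$\|x^+-x\|\le(1-t)\delta\le4\big(\sqrt{s(x)}-\sqrt{s(x^+)}\big). \tag{21}$$

Choose a unit vector $z$ with $\langle z,x^*\rangle=3/4$. Take any interior $x^0$ with $s(x^0)<\bar s$ and $\|x^0-z\|+4\sqrt{s(x^0)}<1/8$. By (21) and induction, all iterates satisfy (20) and remain within $1/8$ of $z$. The path has finite length, so it converges. Its limit $\bar x$ satisfies $\langle\bar x,x^*\rangle\le7/8$, and therefore $\bar x\ne x^*$. □

COROLLARY 5.3. *On the unit ball of $R^n$, $n\ge2$, let $h(x)=\varphi(1-\|x\|^2)$ with $\varphi'(s)=-s^{-\gamma}$ and $\gamma>0$. Every infinite run converges to a solution for every continuous pseudomonotone $F$ if and only if $\gamma<1/2$. For $\gamma\ge1/2$, failure occurs with a constant $F$.*

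*Proof.* For $\gamma<1/2$, apply Proposition 4.2 and Theorem 3.6; a solution exists by compactness. For $\gamma\ge1/2$, apply Theorem 5.2. □

In particular, the kernels $-\sqrt{1-\|x\|^2}$ and $-\log(1-\|x\|^2)$ can fail. The base of a second-order cone is a ball on which $\operatorname{tr}\varphi$ is radial, so the exponent in Proposition 4.3 cannot be increased for bases either.

## 6. Conclusions

On non-obtuse sets with tangentially flat kernels, Han's algorithm converges for all solvable continuous monotone problems, and for pseudomonotone ones with at most quadratic growth. Its error criterion and parameters need no change. The result includes the von Neumann entropy on semidefinite cones and density matrices.

The original theorem needs an additional hypothesis even for constant operators. We have found the exact condition for the entropy on polyhedra and for power kernels on balls. We have not characterized all convergent pairs $(\Omega,h)$. In particular, the growth exponent in (14) is shown to be sharp on balls, but not on the symmetric cones themselves.
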